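\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{remark}{\medskip\noindent{\it Remark:~}}{\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EKL}{\operatorname{EKL}}
\newcommand{\ETV}{\operatorname{ETV}}
\newcommand{\dTV}{\operatorname{d}_{\mathrm{TV}}}

\title{TV-permissible priors for a normal mean are KL-permissible\\ after one more observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Druilhet and Saint Loubert Bi\'e showed that a KL-permissible improper prior is TV-permissible, and that a TV-permissible prior is not strongly inconsistent. We determine how far these implications can be reversed for a normal mean with known covariance. In any dimension, a prior that is TV-permissible for $n$ observations is KL-permissible for $n+1$ observations, even along compact truncations. If the prior density is bounded away from zero, it is enough that the posterior be proper and not strongly inconsistent for $n$ observations. Both results extend to natural exponential families whose carrier density is $e^{-V}$ with $cI\preceq\nabla^2V\preceq CI$, $c>0$.

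The additional observation is necessary. For every $N$, we construct a smooth prior density on a normal mean, bounded below by $1$, that is TV-permissible for $N$ observations although the expected Kullback--Leibler (EKL) divergence tends to infinity along every monotone approximation. For exponentially distributed data, a single prior shows this gap at all sample sizes.

Finally, in the normal model, we find the largest possible value of the smallest EKL divergence for $n+1$ observations, when the extent of inconsistency for $n$ observations is at most $2\delta$. For fixed $0<\delta<1$ it is asymptotic to $\frac n2\,\E(Z-z_\delta)_+^2$, where $Z$ is standard normal with upper $\delta$-quantile $z_\delta$.
\end{abstract}

\section{Introduction}

Two requirements are commonly placed on an improper prior whose posterior is proper. The first is to avoid \emph{strong inconsistency}, a uniform gap between the posterior and sampling expectations of a bounded function \citep{stone1976,lanesudderth1983}. The second is \emph{permissibility}: the posterior should be approximable by posteriors of truncated priors in expected Kullback--Leibler (EKL) divergence. The second requirement is part of the definition of a reference prior in \citet{bbs2009}.

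\citet{ds2026} recently connected the two. They allow general monotone approximations of the prior, and measure the error either by EKL or by expected total variation (ETV). This gives the notions of KL- and TV-permissibility, for which they prove
\begin{equation}
\label{eq.chain}
\text{permissible}\ \Rightarrow\ \text{KL-permissible}\ \Rightarrow\ \text{TV-permissible}\ \Rightarrow\ \text{no strong inconsistency}.
\end{equation}
They also bound ETV and EKL from below in terms of the extent of inconsistency.

In total variation, the absence of strong inconsistency is known to imply approximability by proper priors, not necessarily monotone \citep{lanesudderth1983,heathsudderth1989}. The difficulty in reversing \eqref{eq.chain} is to pass from total variation to KL divergence, which is unbounded. Corollary~12 of \citet{ds2026} does so when the truncation sets have posterior probability bounded below uniformly in the data, but this condition already fails for the flat prior on a normal mean. In a discrete model, they exhibit a sequence of truncations that converges in ETV but not in EKL. They also give a prior that is not KL-permissible and escapes inconsistency because one parameter value is isolated. Earlier, \citet[Example~3]{bbs2009} had found a very heavy-tailed location model in which the flat prior is not permissible for one observation, and suggested that, for the flat prior in location models, a second observation might always be enough.

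Our main result (Theorem~\ref{thm.main}) reverses \eqref{eq.chain} at the price of one observation. It applies to the normal location model in any dimension, and to natural exponential families whose log-carrier has curvature bounded above and below. In these models, every prior that is TV-permissible for $n$ observations is permissible for $n+1$. No smoothness or growth condition is imposed on the prior. If the prior is bounded below, the absence of strong inconsistency is already sufficient, so that the four properties in \eqref{eq.chain} agree at all sample sizes but at most one. The quantitative form (Theorem~\ref{thm.quant}) is a dimension-free lower bound on the extent of inconsistency for $n$ observations in terms of the smallest EKL divergence for $n+1$. In the normal model we obtain the asymptotically exact trade-off between these two quantities (Theorem~\ref{thm.sharp}).

We then show that the result cannot be improved in three directions. The exceptional sample size does occur in the one-dimensional normal model, and can be any prescribed integer (Theorem~\ref{thm.normal}). Some condition on the model is needed, since for exponentially distributed data no number of additional observations is enough (Theorem~\ref{thm.expo}). Finally, without the lower bound on the prior, the absence of strong inconsistency is not sufficient.

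The proof modifies the first $n$ observations so that they avoid the region where the formal posterior behaves badly, and lets the last observation absorb the change, so that the sufficient statistic is unaffected. Paying for the avoidance of a bad event by a transport inequality is an idea of \citet{marton1986}. The compensation step is akin to the log-Harnack inequality \citep{bgl2001} and to the use of reverse hypercontractivity in coding converses \citep{lhv2018}. For proper priors observed in Gaussian noise, \citet{lizadik2026} also use transport inequalities and level sets, in order to bound log-Sobolev constants.

Section~\ref{section.setting} recalls the definitions and gives two general lemmas. Section~\ref{section.main} contains the positive results, and Section~\ref{section.examples} the examples that delimit them. Two technical lemmas and the calculations for Theorems~\ref{thm.normal} and~\ref{thm.expo} are in the Appendix.

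\section{Approximation of improper priors at a given sample size}
\label{section.setting}

Throughout, $\Theta=\R^d$ and $\pi$ is an improper prior, that is, a Radon measure of infinite mass. The observations are i.i.d.\ with an everywhere positive Lebesgue density $p(\cdot\mid\theta)$ on their sample space, and $P^n_\theta$ is the law of a sample $x=(x_1,\dots,x_n)$. The index $n$ always denotes a sample size. We write $\lambda(f)=\int f\,d\lambda$. The posterior is \emph{proper at $n$} if $\int\prod_ip(x_i\mid\theta)\,\pi(d\theta)<\infty$ for all $x$. This integral is then the density of the marginal measure $m_n$, and the formal posterior $\Pi_n(\cdot\mid x)$ satisfies
\[
M(d\theta,dx):=\pi(d\theta)\,P^n_\theta(dx)=m_n(dx)\,\Pi_n(d\theta\mid x).
\]
Every property ``at $n$'' below includes posterior propriety at $n$. For probability measures $\nu$ on $\Theta$ and $\mu$ on the sample space, put
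\[
\nu\otimes P^n=\nu(d\theta)P^n_\theta(dx),\qquad \mu\otimes\Pi_n=\mu(dx)\Pi_n(d\theta\mid x).
\]

\subsection{Integrated criteria and permissible priors}

Let $\nu\ll\pi$ be a proper prior with marginal distribution $p_\nu$. Averaging under $p_\nu$ the KL divergence, or the total variation distance, between the posterior of $\nu$ and $\Pi_n$ gives
\[
\EKL_n(\nu)=\KL(\nu\otimes P^n\,\|\,p_\nu\otimes\Pi_n),\qquad
\ETV_n(\nu)=\dTV(\nu\otimes P^n,\,p_\nu\otimes\Pi_n),
\]
where $\dTV$ takes values in $[0,1]$. We denote by
\[
\kappa_n=\inf_\nu\EKL_n(\nu)
\]
the smallest EKL divergence achievable by such priors. For a set with $0<\pi(A)<\infty$, let $\pi_A$ be the normalized restriction of $\pi$ to $A$, and $u_A(x)=\Pi_n(A\mid x)$. Then
\begin{equation}
\label{eq.trunc}
\ETV_n(\pi_A)=\frac1{\pi(A)}\int u_A(1-u_A)\,dm_n,\qquad
\EKL_n(\pi_A)=\frac1{\pi(A)}\int -u_A\log u_A\,dm_n .
\end{equation}

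Following \citet{ds2026}, proper priors $\pi_j$ converge \emph{$mq$-vaguely} to $\pi$ if $\pi_j=f_j\pi/\pi(f_j)$ with $0\le f_j\uparrow1$ $\pi$-a.e. In that case $\pi(f_j)\to\infty$, and therefore
\begin{equation}
\label{eq.escape}
\pi_j(B)\longrightarrow0\qquad\text{whenever }\pi(B)<\infty .
\end{equation}
The prior is \emph{KL-permissible at $n$} if $\EKL_n(\pi_j)\to0$ for some such sequence, and \emph{TV-permissible at $n$} if $\ETV_n(\pi_j)\to0$ for some such sequence. It is \emph{permissible at $n$} if $\EKL_n(\pi_{K_j})\to0$ for some compact sets $K_j\uparrow\Theta$. This is the definition of \citet{bbs2009}, without their standing assumption of a positive continuous density.

\subsection{The extent of inconsistency}

The extent of inconsistency at $n$ is
\[
\delta_n^*=\sup_{\|h\|_\infty\le1}\Big\{\inf_x\int h(\theta,x)\,\Pi_n(d\theta\mid x)-\sup_\theta\int h(\theta,x)\,P^n_\theta(dx)\Big\}\in[0,2],
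\]
and strong inconsistency means $\delta^*_n>0$. By Proposition~10 and Corollary~11 of \citet{ds2026}, every proper prior $\nu$ satisfies
\begin{equation}
\label{eq.ds}
\ETV_n(\nu)\ge\tfrac12\delta_n^*,\qquad \EKL_n(\nu)\ge\tfrac12(\delta_n^*)^2 .
\end{equation}
The next lemma is a quantitative form of the classical separation argument \citep{lanesudderth1983,heathsudderth1989}.

\begin{lemma}
\label{lemma.dual}
For every $\delta>\delta_n^*/2$, there are probability measures $\nu\ll\pi$ and $\mu\ll m_n$ such that $\dTV(\nu\otimes P^n,\mu\otimes\Pi_n)<\delta$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the infimum of $\|g-f\|_{L^1(M)}$ over probability densities $f(\theta)$ with respect to $\pi$ and $g(x)$ with respect to $m_n$. We must show that $\Delta\le\delta^*_n$, and may assume $\Delta>0$. The differences $g-f$ form a convex set disjoint from the open ball of radius $\Delta$. By the Hahn--Banach theorem, there is a Borel function $h$ with $|h|\le1$ and $\int h\,(g-f)\,dM\ge\Delta$ for all $f,g$. Hence there are $\alpha,\beta\in[-1,1]$ with $\beta-\alpha\ge\Delta$ such that $\int h\,dP_\theta^n\le\alpha$ outside a $\pi$-null set $D$, and $\int h\,d\Pi_n(\cdot\mid x)\ge\beta$ outside an $m_n$-null set $E$.

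Now $\Pi_n(D\mid x)=0$ for all $x$, and $P_\theta^n(E)=0$ for all $\theta$ because $m_n$ has a positive density. Redefine $h$ as $-1$ on $D\times E^c$ and as $1$ on $D^c\times E$. Both inequalities then hold everywhere.
\end{proof}

\subsection{A lower bound valid for all proper priors}

To rule out KL-permissibility, one must control all approximating sequences at once. When $\Theta=\R$, let $I(\theta)=[\lfloor\theta\rfloor,\lfloor\theta\rfloor+1)$ be the \emph{cell} of $\theta$, and put
\[
G_n(\theta)=\int-\log\Pi_n\big(I(\theta)\mid x\big)\,P_\theta^n(dx)\ \ge0 .
\]

\begin{lemma}
\label{lemma.cell}
Let $\Theta=\R$, and assume that some statistic $T$ satisfies $\int|T-\theta|\,dP^n_\theta\le D$ for all $\theta$. Then, for every proper prior $\nu\ll\pi$,
\[
\EKL_n(\nu)\ \ge\ \nu(G_n)-\log3-(D+1)\log2 .
\]
\end{lemma}

\begin{proof}
For fixed $x$, let $\nu_i$ and $u_i$ be the posterior probabilities of $[i,i+1)$ under $\nu$ and $\pi$. The numbers $q_i=\frac13\,2^{-|i-\lfloor T(x)\rfloor|}$ sum to $1$ over $\mathbb Z$. The KL divergence between the two posteriors is therefore at least
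\[
\sum_i\nu_i\log\frac{\nu_i}{u_i}\ \ge\ \sum_i\nu_i\log\frac1{u_i}-\sum_i\nu_i\log\frac1{q_i}.
\]
Integrate with respect to $p_\nu$ and use $|\lfloor\theta\rfloor-\lfloor T\rfloor|\le|\theta-T|+1$.
\end{proof}

\section{Permissibility with one more observation}
\label{section.main}

\subsection{Main results}

In this section the model is a natural exponential family
\begin{equation}
\label{eq.model}
p(y\mid\theta)=\exp\{\theta\cdot y-V(y)-\psi(\theta)\},\quad y,\theta\in\R^d,\qquad cI\preceq\nabla^2V\preceq CI,
\end{equation}
where $V$ is twice continuously differentiable and $0<c\le C<\infty$. The model $\mathcal N(\theta,I)$ has $c=C=1$, and any known nonsingular covariance reduces to it by a linear change of variables. Since $e^{-V}$ has full support, $\psi(\theta)/|\theta|\to\infty$ as $|\theta|\to\infty$. Every likelihood function is thus bounded and attains its maximum. In particular, a posterior that is proper at $n$ is proper at $n+1$.

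We say that $\pi$ is \emph{bounded below} if, for some $r>0$, the masses of all balls of radius $r$ are bounded away from zero. This holds when $\pi$ has a density bounded away from zero.

\begin{thm}
\label{thm.main}
In model \eqref{eq.model}, let $\pi$ be an improper prior whose posterior is proper at $n$. Assume that either
\begin{enumerate}
\item[(i)] $\pi$ is TV-permissible at $n$, or
\item[(ii)] $\pi$ is bounded below and is not strongly inconsistent at $n$.
\end{enumerate}
Then $\pi$ is permissible, and hence KL-permissible, at every sample size larger than $n$.
\end{thm}

\begin{cor}
\label{cor.threshold}
In model \eqref{eq.model}, let $\pi$ be bounded below, with a proper posterior at all sample sizes. Let $N\le\infty$ be the first sample size without strong inconsistency. Then the four properties in \eqref{eq.chain} all fail for $n<N$ and all hold for $n>N$.
\end{cor}

The corollary follows at once from Theorem~\ref{thm.main} and \eqref{eq.chain}. The next result is a counterpart of \eqref{eq.ds} in the opposite direction.

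\begin{thm}
\label{thm.quant}
In model \eqref{eq.model}, every improper prior whose posterior is proper at $n$ satisfies
\[
\delta_n^*\ \ge\ 2\left(1-\exp\Big\{-\frac{\kappa_{n+1}}{1+nC/c}\Big\}\right).
\]
\end{thm}

\subsection{A transport bound}

Let $W_2$ be the quadratic Wasserstein distance. We use Talagrand's inequality \citep{talagrand1996,ottovillani2000}: if a probability measure $P$ on a Euclidean space has density $e^{-U}$ with $\nabla^2U\succeq cI$, then for every probability measure $Q$,
\begin{equation}
\label{eq.T2}
W_2^2(Q,P)\le\frac2c\KL(Q\,\|\,P).
\end{equation}
All our upper bounds on EKL come from the following proposition.

\begin{prop}
\label{prop.transport}
In model \eqref{eq.model}, assume that the posterior is proper at $n$. Let $Q=\nu(d\theta)Q_\theta(dx)$ be a probability measure on $\Theta\times\R^{nd}$ with $\nu\ll\pi$, and let $\mu$ be a probability measure on $\R^{nd}$. Then
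\begin{align}
\EKL_{n+1}(\nu)&\le\KL(Q\,\|\,\mu\otimes\Pi_n)+\frac{nC}2\int W_2^2(Q_\theta,P_\theta^n)\,\nu(d\theta)\label{eq.transport1}\\
&\le\KL(Q\,\|\,\mu\otimes\Pi_n)+\frac{nC}c\,\KL(Q\,\|\,\nu\otimes P^n).\label{eq.transport2}
\end{align}
\end{prop}

\begin{proof}
Inequality \eqref{eq.transport2} is \eqref{eq.T2} applied to each $P_\theta^n$. For \eqref{eq.transport1}, we may assume that the right-hand side is finite.

Draw $\theta\sim\nu$. Given $\theta$, draw $(X',X)$ from an optimal coupling of $Q_\theta$ and $P_\theta^n$, which can be chosen measurably in $\theta$ \citep[Corollary~5.22]{villani2009}, and independently draw $Y\sim P^1_\theta$. Put
\[
v=\sum_{i=1}^n(X_i-X_i'),\qquad Y'=Y+v,\qquad S=\sum_{i=1}^nX_i'+Y'=\sum_{i=1}^nX_i+Y .
\]
Thus $(\theta,S)$ is distributed as the parameter and the sufficient statistic of $n+1$ observations under the prior $\nu$. We compare the law $\widetilde Q$ of $(\theta,X',Y')$ with the probability measure
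\[
R(d\theta,dx,dy)=\mu(dx)\,\Pi_n(d\theta\mid x)\,P^1_\theta(dy).
\]

Under $R$, the conditional law of $\theta$ given $(x,y)$ is proportional to $p(y\mid\theta)\Pi_n(d\theta\mid x)$. It is therefore the formal posterior $\Pi_{n+1}$, which depends only on $s=\sum_ix_i+y$. The data-processing inequality for the map $(\theta,x,y)\mapsto(\theta,s)$, followed by the chain rule, gives
\begin{equation}
\label{eq.step1}
\KL(\widetilde Q\,\|\,R)\ \ge\ \E\,\KL\big(\nu(\cdot\mid S)\,\|\,\Pi_{n+1}(\cdot\mid S)\big)=\EKL_{n+1}(\nu).
\end{equation}

To bound $\KL(\widetilde Q\,\|\,R)$ from above, fix $\theta$ and write $p(y\mid\theta)=e^{-U(y)}$. Integration by parts gives $\E\nabla U(Y)=0$. For a fixed vector $w$, the divergence of the law of $Y+w$ from $P^1_\theta$ is thus
\[
\E\{U(Y+w)-U(Y)\}\le\tfrac12C|w|^2 .
\]
Given $(\theta,X')$, the law of $Y'$ is a mixture of such translates. By the chain rule and the convexity of KL,
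\begin{equation}
\label{eq.step2}
\KL(\widetilde Q\,\|\,R)\le\KL(Q\,\|\,\mu\otimes\Pi_n)+\tfrac12C\,\E|v|^2 .
\end{equation}
Since $|v|^2\le n\sum_i|X_i-X_i'|^2$, \eqref{eq.transport1} follows from \eqref{eq.step1} and \eqref{eq.step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.quant}]
We may assume $\delta_n^*<2$. Fix $\delta\in(\delta_n^*/2,1)$ and take $\nu_0,\mu$ from Lemma~\ref{lemma.dual}. The minimum of the measures $\nu_0\otimes P^n$ and $\mu\otimes\Pi_n$ has mass at least $1-\delta$. Let $Q$ be this minimum, normalized, and let $\nu$ be its first marginal. The density of $Q$ with respect to either measure is at most $1/(1-\delta)$. Moreover, $\KL(Q\,\|\,\nu\otimes P^n)\le\KL(Q\,\|\,\nu_0\otimes P^n)$ by the chain rule. So \eqref{eq.transport2} gives
\[
\kappa_{n+1}\le(1+nC/c)\log\frac1{1-\delta}.
\]
Let $\delta\downarrow\delta_n^*/2$.
\end{proof}

\subsection{Construction of the compact sets}

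The prior $\nu$ just constructed need not be a truncation, nor belong to a monotone sequence. Two more lemmas are needed for Theorem~\ref{thm.main}. The first rests on the level-set argument of Cheeger's inequality \citep[see][]{lawlersokal1988} and is proved in Appendix~\ref{appendix.level}.

\begin{lemma}
\label{lemma.level}
Under the assumptions of Theorem~\ref{thm.main}, for all $\varepsilon,L>0$ there is a Borel set $A$ with $L\le\pi(A)<\infty$ and $\ETV_n(\pi_A)\le\varepsilon$.
\end{lemma}

\begin{lemma}
\label{lemma.trunc}
In model \eqref{eq.model}, assume that the posterior is proper at $n$. Let $0<\pi(B)<\infty$, and let $g:\R^{nd}\to[0,1]$ satisfy $m_n(g)<\infty$ and $P_\theta^n(g)\ge a>0$ for all $\theta\in B$. Then
\[
\EKL_{n+1}(\pi_B)\le\log\frac{m_n(g)}{\pi(B)}+(1+nC/c)\log\frac1a .
\]
In particular, $\EKL_{n+1}(\pi_K)<\infty$ for every compact set $K$ with $\pi(K)>0$.
\end{lemma}

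\begin{proof}
Apply \eqref{eq.transport2} with $\nu=\pi_B$, $Q_\theta=gP_\theta^n/P_\theta^n(g)$ and $\mu=g\,m_n/m_n(g)$. Since $\mu\otimes\Pi_n=gM/m_n(g)$, we have
\[
Q\le\frac{m_n(g)}{a\,\pi(B)}\;\mu\otimes\Pi_n,\qquad Q\le\frac1a\;\nu\otimes P^n,
\]
which gives the bound. For the last assertion, let $g$ be the indicator of a bounded set of positive Lebesgue measure on which the density of $m_n$ is bounded. As the likelihood is positive and jointly continuous, $\inf_{\theta\in K}P_\theta^n(g)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Fix a compact set $K$ with $\pi(K)>0$, a number $0<\varepsilon<1/3$, and $L\ge\pi(K)/\varepsilon$. Lemma~\ref{lemma.level} gives a set $A$ with $L\le\pi(A)<\infty$ and
\[
\int P_\theta^n(1-u_A)\,\pi_A(d\theta)=\ETV_n(\pi_A)\le\varepsilon^2,\qquad u_A=\Pi_n(A\mid\cdot).
\]
By Markov's inequality, the points $\theta\in A$ with $P_\theta^n(u_A)<1-\varepsilon$ have mass at most $\varepsilon\pi(A)$. By inner regularity, there is a compact set $B\subset A\setminus K$ such that $\pi(B)\ge(1-3\varepsilon)\pi(A)$ and $P_\theta^n(u_A)\ge1-\varepsilon$ on $B$. Since $m_n(u_A)=\pi(A)$, Lemma~\ref{lemma.trunc} with $g=u_A$ yields
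\[
\EKL_{n+1}(\pi_B)\le(2+nC/c)\log\frac1{1-3\varepsilon}.
\]
The function $-u\log u$ is subadditive and $K\cap B=\emptyset$. Hence \eqref{eq.trunc}, at sample size $n+1$, gives
\[
\EKL_{n+1}(\pi_{K\cup B})\le\frac{\pi(K)\,\EKL_{n+1}(\pi_K)}{(1-3\varepsilon)L}+(2+nC/c)\log\frac1{1-3\varepsilon}.
\]
The numerator is finite by Lemma~\ref{lemma.trunc}. Taking $\varepsilon$ small and then $L$ large, we see that every compact set is contained in a compact set whose EKL divergence at $n+1$ is arbitrarily small.

Choose inductively a compact set $K_j$ that contains $K_{j-1}$ and the centered ball of radius $j$, with $\EKL_{n+1}(\pi_{K_j})\le1/j$. This proves permissibility at $n+1$. By \eqref{eq.chain}, (i) then holds at $n+1$, and larger sample sizes follow by induction.
\end{proof}

\begin{remark}
The additional observation may be arbitrarily noisy. The proof of Proposition~\ref{prop.transport} uses the bound $C$ only for the last observation, whose carrier may differ from that of the others. If this observation is $\mathcal N(\theta,\sigma^2I)$, dividing it by $\sigma^2$ puts it in the form \eqref{eq.model} with $C=\sigma^2$. So, under (i) or (ii), $\pi$ is permissible for the $n$ observations together with this one, however large $\sigma$ is.
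\end{remark}

\subsection{The optimal trade-off in the normal model}

For $0<\delta<1$, let $\mathcal K_n(\delta)$ be the supremum of $\kappa_{n+1}$ in the models $\mathcal N(\theta,I)$, over all dimensions and all improper priors with a proper posterior at $n$ and $\delta_n^*\le2\delta$. Theorem~\ref{thm.quant} gives $\mathcal K_n(\delta)\le-(n+1)\log(1-\delta)$. The order $n$ is correct, and the constant can be identified. Let $Z\sim\mathcal N(0,1)$, define $z_\delta$ by $\mathbb P(Z>z_\delta)=\delta$, and put
\[
\rho(\delta)=\E(Z-z_\delta)_+^2 .
\]

\begin{thm}
\label{thm.sharp}
Let $0<\delta<1$. For all $n\ge1$ and $0<\eta<(1-\delta)/4$,
\begin{equation}
\label{eq.sharp}
\mathcal K_n(\delta)\le\frac n2\,\rho(\delta+4\eta)+3\log\frac1\eta .
\end{equation}
Moreover, $\mathcal K_n(\delta)/n\to\rho(\delta)/2$ as $n\to\infty$. The limit is the same if the supremum is restricted to $d=1$.
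\end{thm}

For instance, $\mathcal K_n(1/2)\sim n/4$. In the proof, Talagrand's inequality is replaced by the following consequence of Gaussian isoperimetry, proved in Appendix~\ref{appendix.iso}.

\begin{lemma}
\label{lemma.iso}
Let $P$ be a normal distribution with identity covariance, $0<\delta<1$ and $\eta>0$. If $H$ is a Borel set with $P(H)>1-\delta+\eta$, there is a probability measure $Q\le\eta^{-1}\mathbf 1_HP$ with $W_2^2(Q,P)\le\rho(\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
Let $\delta_n^*\le2\delta$. By Lemma~\ref{lemma.dual}, there are $\nu_0,\mu$ such that the minimum of $\nu_0\otimes P^n$ and $\mu\otimes\Pi_n$ has mass larger than $1-\delta-\eta$. Let $r(\theta,x)\in[0,1]$ be a Borel density of this minimum with respect to $\nu_0\otimes P^n$, and put
\[
A=\{\theta:P_\theta^n(r(\theta,\cdot))>1-\delta-2\eta\},\qquad H_\theta=\{x:r(\theta,x)\ge\eta\}.
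\]
Since $r\le1$, we have $\nu_0(A)\ge\eta$, and $P_\theta^n(H_\theta)>1-\delta-3\eta$ for $\theta\in A$. For these $\theta$, Lemma~\ref{lemma.iso} provides
\[
Q_\theta\le\eta^{-1}\mathbf 1_{H_\theta}P_\theta^n\qquad\text{with}\qquad W_2^2(Q_\theta,P_\theta^n)\le\rho(\delta+4\eta).
\]
These two conditions define a Borel set of pairs $(\theta,Q_\theta)$. By the Jankov--von Neumann selection theorem \citep[Theorem~18.1]{kechris1995}, $Q_\theta$ can be taken Borel in $\theta$ outside a $\nu_0$-null set. With $\nu=\nu_0(\cdot\mid A)$,
\[
\nu(d\theta)Q_\theta(dx)\ \le\ \eta^{-3}\,r\cdot(\nu_0\otimes P^n)\ \le\ \eta^{-3}\,\mu\otimes\Pi_n .
\]
Now \eqref{eq.transport1} gives \eqref{eq.sharp}. As $\rho$ is continuous, $\limsup\mathcal K_n(\delta)/n\le\rho(\delta)/2$. The matching lower bound is proved in Section~\ref{section.lattice}, with $d=1$.
\end{proof}

\section{Examples delimiting the results}
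\label{section.examples}

Here $\Theta=\R$, and $\beta$ is a smooth probability density with compact support in $(0,1)$. In the model $\mathcal N(\theta,1)$, Lemma~\ref{lemma.cell} applies with $T=\bar x$ and $D=1$.

\subsection{The additional observation is necessary}

Fix an integer $N\ge1$. For $k\ge1$, let $d_k=2k+1$ and $a_k=(\log k)^{1/3}$, and define the prior density
\begin{equation}
\label{eq.prior.normal}
\pi(\theta)=1+\sum_{k\ge1}w_k\,\beta(|\theta|-k^2),\qquad w_1=1,\quad
\log\frac{w_{k+1}}{w_k}=Nd_k\Big(\frac{d_k}2-a_k\Big).
\end{equation}
It is smooth, even, and at least $1$.

\begin{thm}
\label{thm.normal}
In the model $\mathcal N(\theta,1)$, the prior \eqref{eq.prior.normal} has a proper posterior at all sample sizes. Moreover:
\begin{enumerate}
\item[(a)] it is strongly inconsistent at every $n<N$;
\item[(b)] it is TV-permissible at $N$, but $\EKL_N(\pi_j)\to\infty$ for every sequence of proper priors converging $mq$-vaguely to $\pi$;
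\item[(c)] it is permissible at every $n>N$.
\end{enumerate}
\end{thm}

\begin{proof}
Propriety and (b) are proved in Appendix~\ref{appendix.normal}. Part (c) follows from (b) and Theorem~\ref{thm.main}(i). If (a) failed, Theorem~\ref{thm.main}(ii) would make $\pi$ permissible at $N$, contrary to (b).
\end{proof}

The weights are chosen so that, when $\theta$ lies in the peak at $k^2$, the posterior jumps to the next peak once $\bar x-\theta$ exceeds about $a_k$. This has probability tending to $0$, but only as $k^{-o(1)}$, and it costs about $k$ in log-score. With one more observation, the jump requires a deviation of order $k$.

\subsection{A model where no sample size is enough}

Let $p(y\mid\theta)=e^\theta\exp(-e^\theta y)$ for $y>0$, the exponential distribution with log-rate $\theta$. Its carrier is flat on a half-line, so \eqref{eq.model} does not hold. With $\varphi$ the standard normal density, put
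\begin{equation}
\label{eq.prior.expo}
\pi(\theta)=\varphi(\theta)+\sum_{k\ge1}w_k\,\beta(\theta-k^2),\qquad w_1=1,\quad\log\frac{w_{k+1}}{w_k}=\frac{e^{2k+1}}k .
\end{equation}

\begin{thm}
\label{thm.expo}
In this model, for every $n\ge1$, the prior \eqref{eq.prior.expo} is TV-permissible at $n$, and hence not strongly inconsistent. However, $\EKL_n(\pi_j)\to\infty$ for every sequence of proper priors converging $mq$-vaguely to $\pi$.
\end{thm}

The proof is in Appendix~\ref{appendix.expo}.

\subsection{A prior that is not bounded below}

The lower bound cannot be removed from Theorem~\ref{thm.main}(ii). In the model $\mathcal N(\theta,1)$, consider $\pi(\theta)=(1+\theta^2)^{-1}+e^\theta$, a variant of the prior $1+e^\theta$ of \citet{ds2026}, and fix $n\ge1$. By dominated convergence, the posterior law of $\theta-\bar x$ converges in total variation to $\mathcal N(0,1/n)$ as $\bar x\to-\infty$, and to $\mathcal N(1/n,1/n)$ as $\bar x\to+\infty$.

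The first limit gives $\ETV_n(\pi_{[-2L,-L]})\to0$ as $L\to\infty$, so $\delta_n^*=0$ by \eqref{eq.ds}. On the other hand, by \eqref{eq.escape}, the mass of any $mq$-vague approximation $(\pi_j)$ escapes to $+\infty$. The event $\{\theta>\bar x\}$ has probability $1/2$ under $\pi_j\otimes P^n$, while its formal posterior probability tends to $\Phi(n^{-1/2})>1/2$, where $\Phi$ is the standard normal distribution function. So this prior is never strongly inconsistent and never TV-permissible.

\subsection{Priors attaining the optimal trade-off}
\label{section.lattice}

We complete the proof of Theorem~\ref{thm.sharp}. Fix $a>z_\delta$ and let $\sqrt n>2|a|$. Define $w:\mathbb Z\to\R$ by $w(0)=0$ and
\[
w(j+1)-w(j)=n\big(\bar\jmath+\tfrac12\big)-a\sqrt n,
\]
where $\bar\jmath\in\{0,\dots,n-1\}$ is the residue of $j$ modulo $n$. Then $w(j)\le nj^2/2-a\sqrt n\,j$ for $j\ge0$, with equality for $0\le j\le n$. Let $\pi$ give mass $e^{w(j)}$ to each integer $j$. The increments of $w$ are positive and bounded, so $\pi$ is improper and all its posteriors are proper. With $N$ observations and $\bar x=j+Z/\sqrt N$, the posterior log-odds of $j+i$ against $j$ are
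\[
\Lambda_i=w(j+i)-w(j)+\sqrt N\,iZ-Ni^2/2 .
\]

\paragraph{Sample size $N=n$.} Take $j=0$. For $i\ge1$ we have $\Lambda_i\le\sqrt n\,i\,(Z-a)$, and for $i\le-1$ we have $\Lambda_i\le|i|(\sqrt n\,|Z|-n/2)$. Thus $\Pi_n(\{0\}\mid x)\to1$ as $n\to\infty$, for each fixed $Z<a$. Hence
\[
\limsup_{n\to\infty}\ETV_n(\pi_{\{0\}})\le\mathbb P(Z\ge a)<\delta,
\]
and \eqref{eq.ds} gives $\delta_n^*\le2\delta$ for large $n$.

\paragraph{Sample size $N=n+1$.} On the integers, $G_{n+1}$ has period $n$ and $G_{n+1}(j)\ge\E\max_i\Lambda_i$. For $1\le j\le n-1$, the choice $i=n-j$ gives
\[
G_{n+1}(j)\ge nij-i^2/2-a\sqrt n\,i\ge n(n-1)-n^2/2-|a|n^{3/2}.
\]
For $j=0$ and $0\le i\le n$, we have $\Lambda_i=iY-i^2/2$ with $Y=\sqrt{n+1}\,Z-a\sqrt n$. The maximum is nonnegative, and it is at least $Y^2/2-1/8$ when $0\le Y\le n$. By Fatou's lemma, $\liminf G_{n+1}(0)/n\ge\frac12\E(Z-a)_+^2$.

\medskip
Lemma~\ref{lemma.cell} now gives $\liminf\mathcal K_n(\delta)/n\ge\frac12\E(Z-a)_+^2$. Letting $a\downarrow z_\delta$ ends the proof. \qed

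\section{Appendix}

\subsection{Proof of Lemma~\ref{lemma.level}}
\label{appendix.level}

Put $b(A)=\int u_A(1-u_A)\,dm_n$. Let $\nu=f\pi/\pi(f)$ be a proper prior, $A_s=\{f>s\}$, and $\bar f(x)=\Pi_n(f\mid x)$. By Bayes' formula,
\[
2\pi(f)\,\ETV_n(\nu)=\iint|f(\theta)-\bar f(x)|\,\Pi_n(d\theta\mid x)\,m_n(dx).
\]
If $\theta,\theta'$ are independent with law $\Pi_n(\cdot\mid x)$, then
\[
\int_0^\infty u_{A_s}(x)\big(1-u_{A_s}(x)\big)\,ds=\tfrac12\E|f(\theta)-f(\theta')|\le\E|f(\theta)-\bar f(x)| .
\]
So $\int_0^\infty b(A_s)\,ds\le2\pi(f)\ETV_n(\nu)$, while $\int_0^\infty\pi(A_s)\,ds=\pi(f)$. Whenever $\ETV_n(\nu)\le\varepsilon/4$, it follows that
\begin{equation}
\label{eq.coarea}
\int_0^\infty\big\{\pi(A_s)-b(A_s)/\varepsilon\big\}\,ds\ge\pi(f)/2 .
\end{equation}
Note that $\pi(A_s)<\infty$ for $s>0$.

\paragraph{Case (i).} We can choose $f\le1$ with $\pi(f)>2L$ and $\ETV_n(\nu)\le\varepsilon/4$. The integrand in \eqref{eq.coarea} vanishes for $s\ge1$, so it exceeds $L$ for some $s\in(0,1)$. Then $A=A_s$ has the required properties.

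\paragraph{Case (ii).} Comparing marginals gives $\dTV(p_\nu,\mu)\le\dTV(\nu\otimes P^n,\mu\otimes\Pi_n)$, so that
\[
\ETV_n(\nu)\le2\dTV(\nu\otimes P^n,\mu\otimes\Pi_n).
\]
By Lemma~\ref{lemma.dual} and \eqref{eq.coarea}, there are sets $A$ with $0<\pi(A)<\infty$ and $\ETV_n(\pi_A)$ arbitrarily small. It remains to show that $\ETV_n(\pi_A)$ is bounded away from zero over the sets with $\pi(A)\le L$.

Since $\pi$ is bounded below, there is $r$ such that every ball of radius $r$ has mass at least $L+1$. Fix $x$, let $\hat\theta$ maximize the likelihood, and let $\ell$ be the likelihood divided by its maximum. The matrix $\nabla^2\psi(\theta)$ is the covariance of $P^1_\theta$, which is at most $I/c$ by the inequality of \citet{brascamplieb1976}. Hence
\[
\exp\{-n|\theta-\hat\theta|^2/(2c)\}\le\ell(\theta)\le1 .
\]
If $\pi(A)\le L$, the ball of radius $r$ centered at $\hat\theta$ has mass at least $1$ outside $A$. Therefore $\int_{A^c}\ell\,d\pi\ge e^{-nr^2/(2c)}$ and $\int_A\ell\,d\pi\le L$. This gives $1-u_A(x)\ge(1+Le^{nr^2/(2c)})^{-1}$ for all $x$, and the same lower bound for $\ETV_n(\pi_A)$. \qed

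\subsection{Proof of Lemma~\ref{lemma.iso}}
\label{appendix.iso}

By inner regularity we may assume that $H$ is compact. The set $\mathcal Q$ of probability measures $Q\le\eta^{-1}\mathbf 1_HP$ is then nonempty, convex and weakly compact. For $g$ continuous on $H$, put $g^\sharp(x)=\min_{y\in H}\{g(y)+|x-y|^2\}$. Kantorovich duality \citep[Theorem~5.10]{villani2009} gives
\[
W_2^2(Q,P)=\sup_g\{P(g^\sharp)-Q(g)\},\qquad Q\in\mathcal Q .
\]
The expression in braces is affine and continuous in $Q$, and concave and continuous in $g$. By the minimax theorem \citep{sion1958}, it suffices to find, for each $g$, some $Q\in\mathcal Q$ with $P(g^\sharp)-Q(g)\le\rho(\delta)$.

Choose $t$ with $P(H\cap\{g>t\})\le\eta\le P(H\cap\{g\ge t\})$. Let $Q$ be $P$ conditioned on $H\cap\{g\ge t\}$. Then $Q\in\mathcal Q$ and $Q(g)\ge t$. The compact set $F=H\cap\{g\le t\}$ satisfies $P(F)\ge1-\delta=\Phi(z_\delta)$, and
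\[
g^\sharp(x)\le t+\operatorname{dist}(x,F)^2 .
\]
The Gaussian isoperimetric inequality \citep{borell1975,sudakov1978} states that $P\{\operatorname{dist}(\cdot,F)>s\}\le1-\Phi(z_\delta+s)$ for $s\ge0$. Hence $P(g^\sharp)\le t+\rho(\delta)$. \qed

\subsection{Details of Theorem~\ref{thm.normal}}
\label{appendix.normal}

Since $0\le a_k\le d_k/4$, we have $Nd_k^2/4\le\log(w_{k+1}/w_k)\le Nd_k^2/2$. Thus $\log w_k$ is of order $k^3$ and $\log\pi(\theta)=O(|\theta|^{3/2})$, so all posteriors are proper. We work at sample size $N$, with $\ell(\theta)=\exp\{-N(\bar x-\theta)^2/2\}$.

\subsubsection{ETV convergence}

Let $K_k=[-k^2-1,k^2+1]$. Then $\pi(K_k)\sim2w_k$, so under $\pi_{K_k}$ we have $|\theta|\in[k^2,k^2+1]$ with probability tending to $1$. By symmetry, it suffices to show that for each fixed $L$, $\Pi_N(K_k^c\mid x)\to0$ uniformly on $\{|\bar x-k^2|\le L\}$. On this set,
\[
\int_{K_k}\ell\,d\pi\ge w_k\,e^{-N(L+1)^2/2}.
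\]
For $j>k$, put $\Delta=j^2-k^2=d_k+\dots+d_{j-1}$. As $(a_i)$ is increasing,
\[
\log(w_j/w_k)\le N\Delta^2/2-Na_k\Delta .
\]
For large $k$, the two peaks of index $j$ are at distance at least $\Delta-L\ge0$ from $\bar x$, and $(\Delta-L)^2\ge\Delta^2-2L\Delta$. The constant part of the prior contributes at most $\int\ell\,d\theta\le3$. Since $a_k\to\infty$,
\[
\int_{K_k^c}\ell\,d\pi\le3+2w_k\sum_{\Delta\ge1}e^{-N(a_k-L)\Delta}=o(w_k).
\]
Hence $\ETV_N(\pi_{K_k})\to0$.

\subsubsection{Divergence of EKL}

By Lemma~\ref{lemma.cell} and \eqref{eq.escape}, it suffices to show that $G_N(\theta)\to\infty$ as $|\theta|\to\infty$. The bounds below hold for $\theta$ in the closure of a cell $I$, so by symmetry we may assume that $I\subset[k^2,(k+1)^2]$ with $k$ large.

\paragraph{Case 1: $I$ contains no peak.} Then $\int_I\ell\,d\pi\le1$. On the event $|\bar x-\theta|\le1$, which has a fixed positive probability, the peak at $k^2$ lies within distance $d_k+1$ of $\bar x$. On this event,
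\[
-\log\Pi_N(I\mid x)\ge\log w_k-N(d_k+1)^2/2\longrightarrow\infty .
\]

\paragraph{Case 2: $I=[k^2,k^2+1)$.} Then $\int_I\ell\,d\pi\le2w_k$. On the event $a_k+2\le\bar x-\theta\le a_k+3$, the peak at $(k+1)^2$ lies within distance $d_k-a_k-1$ of $\bar x$. On this event,
\[
-\log\Pi_N(I\mid x)\ge\log\frac{w_{k+1}}{2w_k}-\frac N2(d_k-a_k-1)^2=Nd_k-\frac N2(a_k+1)^2-\log2\ge k .
\]
The event has probability at least $\frac13e^{-N(a_k+3)^2/2}=k^{-o(1)}$, because $a_k^2=o(\log k)$. Therefore $G_N(\theta)\ge k^{1-o(1)}\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm.expo}}
\label{appendix.expo}

Fix $n$, and put $S=\sum_ix_i$ and $R_k=e^{2k+1}$. Under $P_\theta^n$, the variable $e^\theta S$ has the Gamma$(n,1)$ law. Up to a factor free of $\theta$, the likelihood is
\[
\ell(\theta)=F(e^\theta S),\qquad F(y)=y^ne^{-y}\le C_ne^{-y/2}
\]
for some constant $C_n$. Since $\log w_k=O(e^{2k})=o(e^{k^2})$, the posterior is proper.

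\subsubsection{ETV convergence}

Let $K_k=[-k,k^2+1]$. Then $\pi(K_k)\sim w_k$, so under $\pi_{K_k}$ we have $\theta\in[k^2,k^2+1]$ with probability tending to $1$. It suffices to show that for each fixed $L>1$, $\Pi_n(K_k^c\mid x)\to0$ uniformly on $\{1/L\le e^{k^2}S\le L\}$. On this set, $\int_{K_k}\ell\,d\pi\ge w_kL^{-n}e^{-eL}$. For $j>k$, put
\[
r_j=e^{j^2-k^2}=R_k\cdots R_{j-1}\ge R_k+\dots+R_{j-1}\ge(j-k)R_k .
\]
Then $w_j\le w_ke^{r_j/k}$, and $\ell\le C_ne^{-r_j/(2L)}$ on the $j$th peak. For $k\ge4L$,
\[
\int_{K_k^c}\ell\,d\pi\le C_n+C_nw_k\sum_{j>k}e^{-r_j/(4L)}=o(w_k).
\]
Hence $\ETV_n(\pi_{K_k})\to0$.

\subsubsection{Divergence of EKL}

Let $\theta\in I=[k^2,k^2+1)$ with $k$ large, so that $\int_I\ell\,d\pi\le2C_nw_k$. The event
\[
\frac1{20k}\le e^{k^2}S\le\frac1{10k}
\]
has $P_\theta^n$-probability at least $e^{-1}(20k)^{-n}/(n-1)!$. On this event, every $\theta'$ in the next peak satisfies $1\le e^{\theta'}S\le R_k/(3k)$, and thus $\ell(\theta')\ge e^{-R_k/(3k)}$. Consequently,
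\[
-\log\Pi_n(I\mid x)\ge\frac{2R_k}{3k}-\log(2C_n).
\]
So $G_n$ is at least a positive constant times $e^{2k}k^{-n-1}$ on $I$, and this tends to infinity with $k$.

For every $k_0$, the complement of $\bigcup_{k\ge k_0}[k^2,k^2+1)$ has finite prior mass. By \eqref{eq.escape} and $G_n\ge0$, we obtain $\pi_j(G_n)\to\infty$ for every $mq$-vague approximation $(\pi_j)$. Lemma~\ref{lemma.cell}, applied with $T=-\log S$, gives $\EKL_n(\pi_j)\to\infty$. \qed

\end{document}
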